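# THE WORTH OF A REPEATED FACTOR: SHARP INTEGRALITY GAPS OF THE SPECIAL-STRUCTURE RLT FOR KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The special-structure Reformulation-Linearization Technique (**RLT1**) of Driscoll (1995) permits a constraint to be multiplied by itself. We determine what these repetitions are worth for maximization knapsack problems with nonnegative data. Let each product contain the knapsack constraint at most $r$ times, together with bound-factor multipliers of order at most $\ell$. For the 0-1 knapsack problem, the worst-case integrality gap is at least $2^r/(2^r-1)$ for every $\ell$, and it converges to this value as $\ell\to\infty$. The case $r=1$ is the Sherali–Adams hierarchy, whose gap is known to remain 2.

The behavior changes when the knapsack also contains bounded continuous variables, which **RLT1** excludes from its factors. As $r\to\infty$, the worst-case gap is then $1+(\frac14+o(1))\ln r/r$, uniformly for $\ell\ge r-1$. The full level-$d$ relaxation has gap $1+(\frac14+o(1))\ln d/d$. A single continuous variable suffices for these lower bounds, and no other choice of factors in the binary variables avoids them.

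# CHAPTER 1. Introduction

A hierarchy of relaxations offers a modeler many more product constraints than can be used, so it is important to know which products supply its strength. The Reformulation-Linearization Technique of Sherali and Adams (1990, 1994), denoted **RLT0**, multiplies the constraints by products of the bound factors $x_j$ and $1-x_j$. The hierarchy **RLT1** of Driscoll (1995) and Sherali, Adams and Driscoll (1998) draws its factors from any suitable system $S$ of valid inequalities in the binary variables.

One feature of this construction is that it supplies $n$ copies of every inequality of $S$, so that self-products are admitted. For a generalized upper bounding constraint, these products merely reproduce the constraint (Driscoll 1995, Section 3.2, Example 2). Section 3.3 of the same work proposes partial applications lying between **RLT0** and **RLT1**. Together these suggest a question: *if bound factors are freely available, how much does each additional copy of a constraint contribute?*

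## 1.1. Scope and contributions

We answer this question for a knapsack constraint. Let $\mathbf{RLT}(r,\ell)$ be the relaxation whose products contain the knapsack constraint at most $r$ times, with bound-factor multipliers of order at most $\ell$. All gaps below are worst cases over maximization instances of every size with nonnegative data.

1. **Binary variables (Theorem 1).** As $\ell\to\infty$, the gap of $\mathbf{RLT}(r,\ell)$ decreases to exactly $2^r/(2^r-1)$. Successive copies therefore yield the gaps $2,\ \frac43,\ \frac87,\ \frac{16}{15},\dots$. Each copy halves the fraction of the upper bound that cannot be attained.

2. **Binary and bounded continuous variables (Theorem 2).** As $r\to\infty$, the gap is $1+(\frac14+o(1))\ln r/r$, uniformly for $\ell\geq r-1$. The same law, with $d$ in place of $r$, governs level $d$ of **RLT1**.

Given enough bound factors, a gap of $1+\varepsilon$ thus requires about $\log_2(1/\varepsilon)$ copies in the first case, and about $\frac1{4\varepsilon}\ln\frac1\varepsilon$ copies in the second.

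## 1.2. Historical perspective

**1.2.1. Products of constraints.** Lovász and Schrijver (1991) considered pairwise products of constraints. Higher products have been studied as proof systems by Grigoriev, Hirsch and Pasechnik (2002), Worah (2015), and Kurpisz and de Wolff (2019). To our knowledge, the integrality gap has not previously been determined as a function of the multiplicity of a constraint.

**1.2.2. Knapsack relaxations.** Bienstock (2008) constructed polynomial-size disjunctive formulations having gap $1+\varepsilon$, and asked whether the standard hierarchies also reduce the gap. Pritchard (2010) extended the construction to several rows.

The work closest to ours is that of Karlin, Mathieu and Nguyen (2011). They showed that **RLT0** retains a gap near 2 for linearly many levels, whereas level $t$ of the Lasserre hierarchy has gap at most $t/(t-1)$. Chlamtáč, Friggstad and Georgiou (2012) obtained gap $1+\varepsilon$ from the semidefinite Lovász–Schrijver hierarchy. Both positive results rely on semidefinite constraints.

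For general packing problems, Mastrolilli (2020) approximated Gomory closures using the Lasserre hierarchy. Eisenbrand, Fiorini, Rohwedder and Wei (2026) did so using specially constructed linear programs, indexed by tuples of rows with repetitions. Our results concern the exact strength of an existing linear hierarchy, and we make no claim of producing smaller formulations.

We borrow several devices from this literature. The lower bound in Theorem 1 uses the instance and the form of solution of Karlin et al. The separate treatment of items having large profits is standard, and Bienstock and McClosky (2012) group such items into geometric classes. The decomposition in Section 4.1 is an approximate linear counterpart of the decomposition theorem of Karlin et al.

## 1.3. Organization

Chapter 2 defines the relaxations and develops a partition of unity composed of repeated factors. Chapter 3 treats the 0-1 problem, and Chapter 4 the mixed problem. Chapter 5 closes with some open questions.

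# CHAPTER 2. Relaxations with Repeated Factors

## 2.1. Constructing the relaxations

Consider the problem of maximizing $cx+py$ over

$$X=\Big\{(x,y):\ ax+\sum_i y_i\le b,\ \ 0\le y\le u,\ \ x\in\{0,1\}^n\Big\},\tag{1}$$

where $a,b,u$ are positive and finite, and $c,p\ge0$. The continuous variables have been scaled to have unit weights. The problem is *pure* if $y$ is absent. Its optimal value is denoted by $v(IP)$. Put

$$g(x)=b-ax,\qquad S=\{x:\ g(x)\ge0,\ 0\le x_j\le 1\ \forall j\}.$$

For a set $J$ of items, write $a(J)=\sum_{j\in J}a_j$, $a_Jx=\sum_{j\in J}a_jx_j$, and $x^J=\prod_{j\in J}x_j$. We say that $J$ *fits* if $a(J)\le b$.

For $r\ge1$, the relaxation $\mathbf{RLT}(r,\ell)$ is constructed as follows.

(a) **Reformulation.** Multiply each inequality of (1), and each bound $0\le x_j\le1$, by every $Fg^k$, where $0\le k\le r-1$ and $F$ is a product of at most $\ell$ bound factors. Apply $x_j^2=x_j$.

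(b) **Linearization.** Substitute a variable for each of the monomials $x^J$ and $x^Jy_i$.

Level $d$ of **RLT1** uses instead all multipliers $Fg^k$ of total order at most $d$. (Those of lower order are implied by those of order $d$.) Hence $\mathbf{RLT}(1,\ell)$ is level $\ell$ of **RLT0**. Level $d$ of **RLT1** is implied by $\mathbf{RLT}(d+1,d)$, and it implies $\mathbf{RLT}(r,\ell)$ when $d\ge r-1+\ell$.

The *gap* of a relaxation is the supremum of its optimal value divided by $v(IP)$, over instances having $v(IP)>0$. We denote the gap of $\mathbf{RLT}(r,\ell)$ by $\Gamma(r,\ell)$ for pure problems, and by $\Gamma^{\rm mix}(r,\ell)$ for all problems (1). We denote the gap of level $d$ of **RLT1** for all problems (1) by $\Gamma^{\rm mix}_d$.

**Example 1.** Consider $\sum_jx_j\le b$, where $1<b<2$. For $\ell\ge2$, the bound factors force all terms $x_ix_j$, $i\ne j$, to vanish, and likewise all higher terms. The self-product $g^r\ge0$ then reads

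$$\sum_jx_j\le\frac1{1-(1-1/b)^r}.$$

Every further copy tightens this inequality. Its right-hand side approaches $2^r/(2^r-1)$ as $b\to2$. Theorem 1 will show that no pure knapsack is worse, in the limit of large $\ell$. ■

We identify a solution of a relaxation with the linear functional $E$ that assigns to each polynomial the value of its linearization. Thus $E[1]=1$. Call a functional $(r,\ell)$-*feasible*, whether or not it is normalized, if $E[Fg^k]\ge0$ whenever $k\le r$ and $F$ has order at most $\ell$. Every solution of $\mathbf{RLT}(r,\ell)$ has this property.

**Lemma 1.** *Let $E$ be $(r,\ell)$-feasible.*

(a) *If $g_1,\dots,g_k$, $k\le r$, are affine functions that are nonnegative on $S$, and $F$ has order at most $\ell-r$, then $E[Fg_1\cdots g_k]\ge0$.*

(b) *If $a(K)>b$ and $|K|<\ell$, then $E[x^K]=0$.*

**Proof.** By Farkas' lemma, each $g_i$ is a nonnegative combination of $1$, $g$, and bound factors. This gives (a). For (b), we have

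$$0\le E[x^Kg]=(b-a(K))E[x^K]-\sum_{j\notin K}a_jE[x^Kx_j],$$

and all the values of $E$ on the right are nonnegative. ■

We also use Möbius inversion: the coefficient of $x^K$ in a multilinear polynomial is an alternating sum of its values at the incidence vectors of the subsets of $K$. In particular, if the polynomial vanishes on a family of sets that is closed under taking subsets, then it contains no monomial from that family.

## 2.2. A partition of unity

Fix an integer $k\ge1$. For a set $J$ and a number $\gamma>0$, define

$$\mathcal I(J,\gamma)=\frac1{(k-1)!}\int_0^\infty\tau^{k-1}e^{-\gamma\tau}\prod_{j\in J}(1-e^{-a_j\tau})\,d\tau .$$

Let $\langle\cdot\rangle$ denote the mean with respect to the probability density proportional to this integrand, and put

$$q_j(J,\gamma)=\Big\langle\frac1{e^{a_j\tau}-1}\Big\rangle\qquad\forall\, j\in J.$$

Given a set $L$ of items and a capacity $B$, define for each $J\subseteq L$ having $a(J)<B$,

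$$\gamma_J=B-a(J),\qquad\pi(J)=\mathcal I(J,\gamma_J),\qquad \Pi_J=\pi(J)\,x^J(B-a_Lx)^k,$$

$$\hat c(J)=\sum_{j\in J}c_j\big(1+q_j(J,\gamma_J)\big).$$

Directly from the integrals, we have

$$0<\pi(J)\le\gamma_J^{-k},\qquad \pi(J-j)=q_j(J,\gamma_J)\,\pi(J)\quad\forall\, j\in J.\tag{2}$$

**Lemma 2.**

(a) *At the incidence vector of any $I\subseteq L$ having $a(I)<B$, we have $\sum_{J\subseteq I}\Pi_J=1$ and $\sum_{J\subseteq I}\hat c(J)\Pi_J=c(I)$.*

(b) $q_j(J,\gamma)\le\big[(1+a_j/\gamma)^k-1\big]^{-1}$.

(c) $q_j(J,(1+\theta)\gamma)\le(1+\theta)^{k+|J|}q_j(J,\gamma)$ *for all $\theta\ge0$.*

**Proof.** (a) Since $\sum_{J\subseteq I}\prod_{j\in J}(e^{a_j\tau}-1)=e^{a(I)\tau}$, integration gives $\sum_{J\subseteq I}\pi(J)=(B-a(I))^{-k}$. This is the first identity. For $j\in I$, pair each $J\ni j$ with $J-j$. By (2), the same sum equals $\sum_{j\in J\subseteq I}(1+q_j(J,\gamma_J))\pi(J)$. Multiplying by $c_j$ and summing over $j\in I$ gives the second identity.

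(b) For $J=\{j\}$, integration gives equality. The other items multiply the density by an increasing function of $\tau$. By Chebyshev's association inequality, this cannot increase the mean of a decreasing function.

(c) Write $q_j$ as a ratio of integrals with denominator $\mathcal I(J,\gamma)$. The numerator decreases in $\gamma$. Rescaling $\tau$, and using $1-e^{-z/(1+\theta)}\ge(1-e^{-z})/(1+\theta)$, gives $\mathcal I(J,(1+\theta)\gamma)\ge(1+\theta)^{-k-|J|}\mathcal I(J,\gamma)$. ■

**Remark 1.** Lay the items of $I$ along $[0,B]$, and sample uniform points until $k$ of them fall in the unused space. Then $\Pi_J$ is the probability that $J$ is the set of items hit, and $\hat c(J)$ is an unbiased estimate of $c(I)$. This is a randomized protocol in the manner of Faenza, Fiorini, Grappe and Tiwary (2015). ■

The constant of Theorem 1 comes from the next result. It bounds the estimate $\hat c(J)$ by the profit available from filling the unused space with copies of one item of $J$.

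**Lemma 3 (Filling Inequality).** *Let $k=r$. Suppose that $W\ge0$ and the integers $m_j\ge0$ satisfy*

$$(m_j+1)a_j\ge\gamma\quad\text{and}\quad c(J)+m_jc_j\le W\qquad\forall\, j\in J.$$

*Then $\sum_{j\in J}c_j(1+q_j(J,\gamma))\le\dfrac{2^r}{2^r-1}\,W$.*

**Proof.** Assume that $J\ne\emptyset$, and scale the weights so that $\gamma=1$. Put $\eta=2^{-r}$, $R=r-1$, and, for $\tau>0$,

$$\psi(\tau)=\begin{cases}2&\text{if }\tau<2R-2,\\[2pt] \dfrac{\tau+2}{\tau-R+2}&\text{if }\tau\ge2R-2.\end{cases}$$

This function is positive, bounded, and continuous. We first verify that

$$1-\eta e^{\alpha\tau}\le(1-\alpha)\psi(\tau)\qquad\forall\, \alpha\in(0,\tfrac12],\tag{3}$$

$$(1-R/\tau)\psi(\tau)-\psi'(\tau)\le1\qquad\forall\,\tau\ne2R-2.\tag{4}$$

Both are immediate for $\tau<2R-2$. On the remaining range, the left side of (4) equals

$$1-\frac{R(\tau-2R+4)}{\tau(\tau-R+2)^2}\le1,$$

and (3) is equivalent to

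$$\alpha(\tau+2)-R\le\eta e^{\alpha\tau}(\tau-R+2).$$

For $R=0$, this holds because $\alpha\le\frac12=\eta$. For $R\ge1$, put $z=\alpha\tau\le\tau/2$, so that the left side is at most $z+1-R$. If $R=1$, the right side is at least $(1+z)(1+2z)/4\ge z$. If $R\ge2$, it is at least $\frac R2(e/2)^Re^{z-R}\ge e^{z-R}\ge z+1-R$.

Now let $\Delta=W-c(J)\ge0$, and define

$$D_j=(1-\eta)q_j-\eta=\Big\langle\frac{1-\eta e^{a_j\tau}}{e^{a_j\tau}-1}\Big\rangle,\qquad h_j(\tau)=\frac{a_j}{e^{a_j\tau}-1}.$$

The assertion of the lemma is that $\sum_jc_jD_j\le\Delta$.

If $m_j=0$, then $a_j\ge1$, and Lemma 2(b) gives $D_j\le0$. If $m_j\ge1$, apply (3) with $\alpha=1/(m_j+1)\le a_j$ to get

$$1-\eta e^{a_j\tau}\le(1-\alpha)\psi=m_j\alpha\psi\le m_ja_j\psi .$$

Thus $D_j\le m_j\langle\psi h_j\rangle$, while $m_jc_j\le\Delta$. In both cases, $c_jD_j\le\Delta\langle\psi h_j\rangle$.

Finally, the density vanishes at $0$ and at $\infty$, and its logarithmic derivative is $R/\tau-1+\sum_jh_j$. Integration by parts and (4) give

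$$\sum_j\langle\psi h_j\rangle=\big\langle(1-R/\tau)\psi-\psi'\big\rangle\le1.$$

This completes the proof. ■

# CHAPTER 3. The 0-1 Knapsack Problem

**Theorem 1 (Worth of $r$ Copies).** *Let $r\ge1$ and $\rho=2^r/(2^r-1)$. Then $\Gamma(r,\ell)\ge\rho$ for every $\ell$, and $\lim_{\ell\to\infty}\Gamma(r,\ell)=\rho$.*

## 3.1. The lower bound

Maximize $\sum_jx_j$ subject to the constraint of Example 1, with $n>\ell+1$. Here $v(IP)=1$. Letting $\mathbf e_j$ denote the unit vectors, define

$$E[f]=(1-\alpha)f(0)+\frac\alpha n\sum_jf(\mathbf e_j),\qquad \alpha=\Big[1-\Big(1-\frac{\ell+1}n\Big)\Big(1-\frac1b\Big)^r\Big]^{-1}.$$

Each constraint of the relaxation has the form $E[Fg^k]\ge0$, where $k\le r$ and $F$ has order at most $\ell+1$. If $F$ contains a factor $x_j$, then $F(0)=0$ and the constraint holds. Otherwise, $F$ equals 1 at the origin and at no fewer than $n-\ell-1$ unit vectors, so that

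$$b^{-k}E[Fg^k]\ge1-\alpha+\alpha\Big(1-\frac{\ell+1}n\Big)\Big(1-\frac1b\Big)^k\ge0.$$

The objective value is $\alpha$, which tends to $\rho$ as $b\to2$ and $\ell/n\to0$. ■

## 3.2. The upper bound

Fix an integer $t\ge3$ and put $\varepsilon=1/t$. Later we choose $\delta>0$ as a function of $r$ and $t$. The symbol $O(\delta)$ hides constants that depend only on $r$ and $t$. Every product formed below contains at most $r$ copies of $g$, and a number of bound factors depending only on $r,t,\delta$. We take $\ell$ large enough to accommodate all these products.

Let $E$ be a solution of $\mathbf{RLT}(r,\ell)$, and scale $c$ so that $v(IP)=1$. By Lemma 1(b), we may set $c_j=0$ whenever $a_j>b$. Hence $c_j\le1$ for all $j$.

Call an item *large* if $c_j\ge\varepsilon$, and *small* otherwise. Round each large profit down to the form $\varepsilon(1+\varepsilon)^i$, which loses a factor of at most $1+\varepsilon$. The large items now fall into at most $1+\log_{1+\varepsilon}t$ classes of equal profit, and at most $t$ of them fit together.

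**Step 1. Making large items replicable.** Let $Q$ contain the $2t+1$ lightest items of each class, or the whole class if it has fewer. For $T\subseteq Q$, put $F_T=x^T\prod_{j\in Q-T}(1-x_j)$.

We have $\sum_TF_T=1$ and $0\le E[F_Tx_j]\le E[F_T]\le E[x^T]$. Hence $E[cx]$ is a convex combination of the values $E[F_T\,cx]/E[F_T]$, taken over sets $T$ that have $E[F_T]>0$. These sets fit, by Lemma 1(b). It suffices to bound one such value.

Fix $T$, and replace $E$ by $E[F_T\,\cdot\,]/E[F_T]$. This functional is $(r,\ell-|Q|)$-feasible for the knapsack on the items outside $Q$, with capacity $b-a(T)$. If that capacity is zero, the remaining variables all have value zero and we are done. Otherwise, scale the capacity to 1. From now on, $g$, $S$, and $cx$ refer to this residual knapsack.

Suppose that a *multiset* $M$ of remaining large items and a set $N$ of small items satisfy $a(M)+a(N)\le1$. We claim that

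$$|M|\le t\quad\text{and}\quad c(M)+c(N)\le1-c(T).\tag{5}$$

Indeed, a class that has remaining items has at least $t+1$ members in $Q-T$, and none of these is heavier than a remaining member. Any $t+1$ or fewer elements of $M$ can therefore be exchanged for distinct items of $Q-T$ having the same profits and no greater weights. Since $t+1$ large items cannot fit, (5) follows. In particular, every remaining large item has $a_j>1/(t+1)$.

**Step 2. Passing to reduced profits.** Order the small items by nonincreasing ratio $c_j/a_j$. Let $\lambda$ be the ratio of the first item at which their cumulative weight exceeds 1, with $\lambda=0$ if there is no such item. Put $c_j'=c_j-\lambda a_j$. Let $L$ and $U$ be the sets of remaining large items and of small items, respectively, for which $c_j'>0$. Then $a(U)\le1$, and since $E[g]\ge0$,

$$E[cx]\le\lambda+E[c_L'x+c_U'x].\tag{6}$$

Put $W=1-c(T)+\varepsilon-\lambda$. For every multiset $M$ from $L$ and every $z\in[0,1]^U$,

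$$a(M)+a_Uz\le1\quad\Longrightarrow\quad c'(M)+c_U'z\le W.\tag{7}$$

To see this when $\lambda>0$, fill the unused capacity fractionally with small items of ratio at least $\lambda$. The resulting solution has profit at least $\lambda+c'(M)+c'_Uz$. When $\lambda=0$, no filling is needed. An optimal fractional packing of small items loses at most $\varepsilon$ upon rounding down, so (5) gives (7).

Taking $M=\emptyset$ and $z=(1,\dots,1)$ shows that $P=c'(U)$ satisfies $0\le P\le W\le2$.

**Step 3. Localizing the small items.** Put $\xi=c_U'x/P$, with $\xi=0$ if $U=\emptyset$. Both $\xi$ and $1-\xi$ are nonnegative combinations of 1 and bound factors. On $[0,1]$, define

$$w(\xi)=\min\{a_Uz:\ z\in[0,1]^U,\ c'_Uz\ge P\xi\}.$$

This function is convex and nondecreasing, with $w(0)=0$ and $w(1)\le1$.

For $s=0,\dots,t-2$, put $\xi_s=s\varepsilon$. Define the windows $I_0=[0,3\varepsilon]$ and $I_s=[\xi_s+\varepsilon,\xi_s+3\varepsilon]$ for $s\ge1$. Take a continuous partition of unity on $[0,1]$ whose $s$th member vanishes outside $I_s$. Replace its members by their Bernstein polynomials $\phi_s$ of a sufficiently high common degree. Then $\sum_s\phi_s=1$, and $0\le\phi_s\le\delta$ on $[0,1]-I_s$. Moreover, each $\phi_s$ is a nonnegative combination of products of $\xi$ and $1-\xi$. The functionals

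$$E_s=E[\phi_s(\xi)\,\cdot\,]$$

therefore sum to $E$, and Lemma 1 applies to each of them.

Let $f$ be any one of

$$(\xi-\xi_s)^i\ \ (0\le i\le r),\qquad \xi_s+3\varepsilon-\xi,\qquad \xi-\xi_s-\varepsilon\ \ (\text{for }s\ge1).$$

Then $f\ge0$ on $I_s$ and $f\ge-1$ on $[0,1]$, so $\phi_sf+2\delta$ is positive on $[0,1]$. A polynomial that is positive on $[0,1]$ is a nonnegative combination of products of $\xi$ and $1-\xi$ (Hausdorff 1921). Only finitely many polynomials are involved, and they do not depend on the instance. Consequently, for $\ell$ large enough,

$$E_s[\Phi f]\ge-2\delta E[\Phi]\tag{8}$$

whenever $\Phi$ is the product of a monomial $x^K$, $|K|\le t$, and at most $r$ affine functions that are nonnegative on $S$.

To sum these errors, note that $\sum_{j\in L}x_j\le t+1$ on $S$. Induction on $i$ gives $\sum_{K\subseteq L,|K|=i}E[x^K]\le(t+1)^i/i!$, and hence

$$\sum_{K\subseteq L,\ |K|\le t}E[x^K]\le e^{t+1}.\tag{9}$$

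Now fix $s$. Choose $\theta>0$ with $(1+\theta)^{r+t}=1+\varepsilon$, and put

$$\beta=1-w(\xi_s),\qquad\kappa=\frac\theta{t+1},\qquad B=\beta+\kappa,\qquad\mathcal F=\{J\subseteq L:\ a(J)\le\beta\}.$$

We need two estimates.

*First estimate.* Let $K\subseteq L$ satisfy $\beta<a(K)\le1$. This forces $s\ge1$ and $|K|\le t$. On the face of $S$ where $x_j=1$ for all $j\in K$, we have $w(\xi)\le a_Ux<w(\xi_s)$, and so $\xi<\xi_s$. Farkas' lemma on this face gives $E_s[x^K(\xi_s-\xi)]\ge0$. Adding (8) with $f=\xi-\xi_s-\varepsilon$ gives $\varepsilon E_s[x^K]\le2\delta E[x^K]$. By (9),

$$\sum_{K\subseteq L:\ \beta<a(K)\le1}E_s[x^K]=O(\delta).\tag{10}$$

*Second estimate.* Let $\mu$ be the right derivative of $w$ at $\xi_s$. Convexity gives $0\le\mu\le t$, and also $a_Ux\ge w(\xi_s)+\mu(\xi-\xi_s)$ on $S$. Therefore the affine function

$$\tilde g=B-a_Lx-\mu(\xi-\xi_s)$$

satisfies $0\le\tilde g\le t+2$ on $S$. By Lemma 1(a), $E[x^J\tilde g^{\,i}]\le(t+2)^iE[x^J]$ for $i\le r$ and $|J|\le t$. Expand $(B-a_Lx)^r=(\tilde g+\mu(\xi-\xi_s))^r$, and apply (8) to each term. This yields

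$$E_s[x^J(B-a_Lx)^r]\ge-O(\delta)\,E[x^J]\qquad\forall\, J\in\mathcal F.\tag{11}$$

**Step 4. Composing the certificate.** Use Section 2.2 with $k=r$, capacity $B$, and profits $c'$. Put $W_s=W-P\xi_s\ge0$. By (7), every multiset from $L$ of weight at most $\beta$ has reduced profit at most $W_s$.

For $J\in\mathcal F$ and $j\in J$, let $m_j=\lfloor(\beta-a(J))/a_j\rfloor$. Then $c'(J)+m_jc_j'\le W_s$. Since $\kappa<\theta a_j$, we also have $\gamma_J\le(1+\theta)(m_j+1)a_j$. Lemma 3 at $\gamma=\gamma_J/(1+\theta)$, followed by Lemma 2(c), gives

$$\hat c(J)\le V\equiv(1+\varepsilon)\rho W_s\qquad\forall\, J\in\mathcal F.$$

Consider the polynomial

$$\Psi=V-c_L'x-\sum_{J\in\mathcal F}\big(V-\hat c(J)\big)\pi(J)\,x^J(B-a_Lx)^r,$$

which has degree at most $t+r$. By (2), the multipliers $(V-\hat c(J))\pi(J)$ lie in $[0,V\kappa^{-r}]$, where $V\le8$.

By Lemma 2(a), $\Psi$ vanishes on $\mathcal F$, so its multilinear form contains only monomials $x^K$ having $a(K)>\beta$. If $a(K)>1$, then $E_s[x^K]=0$ by Lemma 1(b). If $a(K)\le1$, then $|K|\le t$, and Möbius inversion bounds the coefficient of $x^K$ in terms of $r$ and $t$ alone. Hence (10) gives $E_s[\Psi]=O(\delta)$. Combining this with (9) and (11), we get

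$$E_s[c_L'x]\le V E_s[1]+O(\delta).$$

Furthermore, (8) gives $E_s[\xi]\le(\xi_s+3\varepsilon)E_s[1]+2\delta$. Since $V+P\xi_s\le(1+\varepsilon)\rho W$ and $P\le2$,

$$E_s[c_L'x+c_U'x]\le\big((1+\varepsilon)\rho W+6\varepsilon\big)E_s[1]+O(\delta).$$

Sum over $s$, and choose $\delta$ so that the total error is at most $\varepsilon$. Using (6) and $c(T)+\lambda+W=1+\varepsilon$, we obtain

$$c(T)+E[cx]\le(1+\varepsilon)^2\rho+7\varepsilon .$$

Restoring the rounded profits, $\Gamma(r,\ell)\le(1+\varepsilon)^3\rho+7\varepsilon(1+\varepsilon)$ for all sufficiently large $\ell$. As $t$ was arbitrary, this completes the proof of Theorem 1. ■

## 3.3. Several constraints

Crowder, Johnson and Padberg (1983) approximated a 0-1 problem by intersecting the knapsack hulls of its rows. For a packing system, the *aggregation closure* intersects the knapsack hulls of all nonnegative surrogates of the rows. Bodur et al. (2018) showed that the preprocessed linear relaxation approximates this closure within a factor of 2. Products of rows improve that factor as follows.

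**Corollary 1.** *For every $r\geq1$ and $\varepsilon>0$, there is an $\ell$ with the following property. Given $Ax\le b$, $x$ binary, where $A\ge0$ and $b>0$, linearize all products of at most $r$ rows, with repetitions, and at most $\ell$ bound factors. The projection of this relaxation lies within $2^r/(2^r-1)+\varepsilon$ times the aggregation closure. The constant $2^r/(2^r-1)$ cannot be reduced.*

**Proof.** A power of a surrogate slack is a nonnegative combination of products of row slacks. Hence, for large $\ell$, Theorem 1 bounds every nonnegative objective relative to every surrogate knapsack. Items of zero weight are handled by $x_j\le1$. Since knapsack hulls are down-monotone, these bounds give the inclusion. The single row of Section 3.1 shows sharpness. ■

# CHAPTER 4. The Mixed 0-1 Knapsack Problem

The factors of **RLT1** involve only the binary variables. The next result measures the cost of this restriction.

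**Theorem 2 (Mixed Knapsacks).** *As $d\to\infty$, and as $r\to\infty$ uniformly for $\ell\ge r-1$,*

$$\Gamma_d^{\rm mix}=1+\Big(\frac14+o(1)\Big)\frac{\ln d}d,\qquad\Gamma^{\rm mix}(r,\ell)=1+\Big(\frac14+o(1)\Big)\frac{\ln r}r.$$

*The lower bounds hold for every $\ell$, on instances that have one continuous variable and for which $S$ is the convex hull of the feasible vectors $x$.*

Level $d$ of **RLT1** is implied by $\mathbf{RLT}(d+1,d)$, and $\mathbf{RLT}(r,\ell)$ implies level $r-1$ when $\ell\ge r-1$. It therefore suffices to bound $\Gamma^{\rm mix}_d$ from above and $\Gamma^{\rm mix}(r,\ell)$ from below.

## 4.1. The upper bound

All asymptotic estimates in this section are uniform over instances. Let $E$ be a solution of level $d$. A slight increase in $b$ preserves the feasibility of $E$ and changes $v(IP)$ arbitrarily little. We may therefore assume that no set of items has weight exactly $b$. Scale the objective so that $v(IP)=1$, and put

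$$\nu=\sqrt{\ln d},\qquad t=\lceil d/\nu\rceil,\qquad k=d-t-1,\qquad\theta=\frac{\ln d}k,\qquad\theta'=\frac{\ln\ln d}k.$$

Then $\theta\sim\ln d/d$, while $1/t$ and $\theta'$ are $o(\theta)$. Let $L=\{j:c_j>1/t\}$, and let $\mathcal F$ be the family of subsets of $L$ that fit. Every member of $\mathcal F$ has fewer than $t$ items.

**Step 1. Decomposition.** Use Section 2.2 with $B=b$. For $J\in\mathcal F$, the polynomial $\Pi_J$ is a nonnegative combination of multipliers of order at most $d-2$.

By Lemma 2(a), $1-\sum_{J\in\mathcal F}\Pi_J$ contains only monomials $x^K$ for which $K$ does not fit. Since $E$ is $(1,d)$-feasible, these have value zero by Lemma 1(b). The bounds on $x$ and $y$ then show that $x^Kx_j$ and $x^Ky_i$ also have value zero.

Hence the numbers $\omega_J=E[\Pi_J]$ are nonnegative and sum to one, and

$$E[(x,y)]=\sum_{J:\ \omega_J>0}\omega_J\,(\bar x(J),\bar y(J)),\qquad(\bar x(J),\bar y(J))=E[\Pi_J\,(x,y)]/\omega_J .$$

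(When $\omega_J=0$, the bounds force $E[\Pi_J(x,y)]=0$.) Each of these points belongs to the linear programming relaxation and has $\bar x_j(J)=1$ for $j\in J$.

For $j\in L-J$, we have $\omega_J\bar x_j(J)=\pi(J)E[x^{J+j}(b-a_Lx)^k]$. This is zero if $J+j\notin\mathcal F$. Otherwise, (2) and Lemma 2(b) give

$$\omega_J\bar x_j(J)\le\frac{\omega_{J+j}}{(\gamma_J/\gamma_{J+j})^k-1}\le\frac{\omega_{J+j}}{\exp(ka_j/\gamma_J)-1}.\tag{12}$$

**Step 2. Discounting.** For each $J$, discount the profit of each $j\in L-J$ by the fraction

$$\chi_{Jj}=\begin{cases}1&\text{if }a_j\ge\theta\gamma_J,\\ \nu\theta&\text{if }\theta'\gamma_J\le a_j<\theta\gamma_J,\\ 0&\text{otherwise.}\end{cases}$$

Put $\zeta=\max\{1/(d-1),\ \nu\theta/(\ln d-1)\}=o(\theta)$. By (12), the total discount satisfies

$$\sum_J\sum_{j\in L-J}\chi_{Jj}\,c_j\,\omega_J\bar x_j(J)\le\zeta\sum_{J'\in\mathcal F}\omega_{J'}\,c(J')\le\zeta .$$

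Now fix $J\in\mathcal F$, and write $\gamma=\gamma_J$ and $W=1-c(J)$. Let $Z$ be the optimal value of the linear program over the variables outside $J$, with capacity $\gamma$ and discounted profits $\tilde c$. Every mixed-integer solution of this residual problem has undiscounted profit at most $W$. It remains to show that

$$Z\le W+(\tfrac14+o(1))\theta.\tag{13}$$

**Step 3. Rounding.** Take a greedy optimal solution that uses only variables of positive discounted profit. At most one variable lies strictly between its bounds. Unless that variable belongs to $L$, we have $Z\le W+1/t$.

Suppose therefore that it is $f\in L$, with value $\varphi\in(0,1)$ and ratio $\lambda=\tilde c_f/a_f$. Then $a_f<\theta\gamma$, the capacity is exhausted, and every variable used has ratio at least $\lambda$. Thus $\lambda\gamma\le Z$. Dropping $f$ gives

$$Z-W\le\lambda\varphi a_f\le\theta\lambda\gamma\le\theta Z.\tag{14}$$

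In particular, $Z\le1/(1-\theta)\le2$. If $\lambda\gamma\le\frac14$, then (14) proves (13). Assume that $\lambda\gamma>\frac14$.

Let $M$ be the set of items at value 1 that have discount $\nu\theta$. Dropping $f$ and restoring their discounts gives $W\ge Z-2\theta+\nu\theta\,\tilde c(M)$. If $\tilde c(M)\ge2/\nu$, then $Z\le W$. Otherwise, $a(M)\le\tilde c(M)/\lambda<8\gamma/\nu$.

In this last case, the part of the solution outside $M+f$ has weight $(1-o(1))\gamma$ and profit at most $Z$. Its average ratio $\mu$ therefore satisfies

$$\lambda\le\mu\le(1+o(1))/\gamma .$$

Raise $f$ to 1, and remove weight $(1-\varphi)a_f$ from this part in order of increasing ratio. If a binary variable is left fractional, remove it entirely. Such a variable either has profit at most $1/t$ or has weight less than $\theta'\gamma$. Removal in this order costs at most $\mu$ per unit of weight on average. Hence

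$$Z-W\le(\mu-\lambda)(1-\varphi)a_f+\mu\theta'\gamma+1/t.\tag{15}$$

Finally,

$$\min\{\lambda\varphi,\ (\mu-\lambda)(1-\varphi)\}\le\sqrt{\lambda(\mu-\lambda)\,\varphi(1-\varphi)}\le\mu/4 .$$

Together with (14), (15), and $a_f<\theta\gamma$, this proves (13). ■

## 4.2. The lower bound

Fix $\delta,\eta\in(0,1)$, and let $r\to\infty$. Choose $C,Z\in\mathbb Z+\frac12$ such that

$$C\sim\frac r{\ln^2r},\qquad Z\sim\frac r{(1-\delta)\ln r}.$$

Put $b=C+Z$, $n=r(\ell+b)$, and $s=\sum_jx_j$. Consider the problem

$$\text{Maximize }\{s+2y:\ s+y\le b,\ \ 0\le y\le Z,\ \ x\text{ binary}\}.\tag{16}$$

Its linear programming value is $C+2Z$, and $v(IP)=C+2Z-\frac12$. Since $b$ is an integer, $S$ is the convex hull of the feasible vectors $x$. Every valid inequality in $x$ is thus a nonnegative surrogate of the inequalities defining $S$, and no other choice of $S$ gives a stronger **RLT1** relaxation.

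Let $V\le C+2Z$ be the value of $\mathbf{RLT}(r,\ell)$. Linear programming duality provides an identity

$$V-s-2y=\sigma_0+\sigma_1y+\sigma_2(Z-y)+\sigma_3(b-s-y),\tag{17}$$

valid for all binary $x$ and real $y$. Each $\sigma_i(x)$ is nonnegative when $s\le b$, and $\sigma_3$ is a nonnegative combination of the multipliers $Fg^k$.

Average (17) over all permutations of $x$. Then $\sigma_3$ becomes a nonnegative combination of functions

$$f(s)=(s)_i\,(n-s)_l\,(b-s)^k,\qquad l\le\ell,\quad k\le r-1,\tag{18}$$

where $(\cdot)_i$ denotes the falling factorial.

Setting $y=0$ in (17) gives $\sigma_3(s)(b-s)\le C+2Z$ for $s\le b$. For large $r$, it follows that

$$\sigma_3(s)\le6\qquad\text{for all integers }0\le s\le C+Z/2.\tag{19}$$

Next put $s_0=C-\frac12$ and $s_1=C+\frac12$. Setting $y=Z$ gives $V-s-2Z\ge\sigma_3(s)(C-s)$ for $s\le b$. Summing this at $s_0$ and $s_1$ yields

$$C+2Z-V\le\tfrac14\big(\sigma_3(s_1)-\sigma_3(s_0)\big).\tag{20}$$

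Thus a certificate can improve on the linear programming bound only if $\sigma_3$ jumps between two consecutive integers. We show that a jump forces further growth, which (19) prohibits.

Choose integers $N$ and $m$, depending only on $\eta$, such that

$$(1+\eta/2)^N\ge1/\eta\qquad\text{and}\qquad(1+\eta)\frac m{m+N}>1+\eta/2 .$$

We claim that, for large $r$, every function (18) satisfies

$$f(s_1)-f(s_0)\le\eta\big(f(s_1)+f(s_1+N)\big).\tag{21}$$

We may assume that $f(s_1)-f(s_0)>\eta f(s_1)$. Then $f(s_1)>0$, so $i\le s_1$, and $f(s_1)>(1+\eta)f(s_0)$. For $s_0\le s<s_1+N$ with $f(s)>0$, we have

$$\frac{f(s+1)}{f(s)}=\frac{s+1}{s+1-i}\Big(1-\frac l{n-s}\Big)\Big(1-\frac1{b-s}\Big)^k=(1+o(1))\,\frac{s+1}{s+1-i}\,e^{-k/Z}.$$

This estimate is uniform in $i,l,k$, and $\ell$, because $b-s=Z+O(1)$, $r/Z^2\to0$, and $\ell/n\le1/r$. For $s_1\le s<s_1+N$, there are two cases.

(*i*) $s_1-i\le m$. The ratio is at least $(1-o(1))\,Ce^{-r/Z}/(m+N)=r^{\delta-o(1)}$, which exceeds 2.

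(*ii*) $s_1-i>m$. The ratio is at least $(1-o(1))\,m/(m+N)$ times its value at $s_0$, and that value exceeds $1+\eta$.

In both cases the ratio is at least $1+\eta/2$. Hence $\eta f(s_1+N)\ge f(s_1)$, which proves (21).

Since (21) is linear in $f$, it also holds for $\sigma_3$. By (19) and (20), we get $V\ge C+2Z-3\eta$. For $\eta<\frac16$, this gives

$$\Gamma^{\rm mix}(r,\ell)-1\ge\frac{\frac12-3\eta}{C+2Z}=\Big(\frac14-\frac{3\eta}2\Big)(1-\delta+o(1))\frac{\ln r}r .$$

Letting $\delta$ and $\eta$ tend to zero completes the proof of Theorem 2. ■

**Remark 2.** The slower rate is caused by excluding $y$ from the factors. Suppose that the full slack $b-ax-\sum_iy_i$ may be repeated $r$ times, and that bound factors in $y$ are also admitted, as in the polynomial RLT of Sherali and Tuncbilek (1992). Section 3.2 then applies with each $y_i/u_i$ treated as a small item, whatever its profit. That proof never uses $x_j^2=x_j$ for a small item, and a fractional continuous variable needs no rounding in (7). The limiting gap of this enlarged relaxation is therefore again $2^r/(2^r-1)$. ■

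# CHAPTER 5. Finale

## 5.1. Conclusions

On a pure knapsack, the self-products of **RLT1** provide a tightening that no fixed order of bound factors can replace. In the limit of many bound factors, each copy of the constraint halves the worst-case relative loss. With one bounded continuous variable, the convergence slows to $\ln r/(4r)$, even when $S$ is the best possible system in the binary variables. Admitting the continuous variables into the factors restores the geometric rate.

## 5.2. Future research directions

Three questions remain open.

First, Theorem 1 identifies a limit, and we have not determined how large $\ell$ must be to come within $\varepsilon$ of it. The bound factors, rather than the copies of $g$, dominate the size of the relaxation in our proof.

Second, for pure knapsacks at level $d$ of **RLT1**, Theorem 2 bounds the gap by $1+(\frac14+o(1))\ln d/d$, but the matching instance (16) is mixed. We do not know whether the logarithm is needed in the pure case.

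Third, Corollary 1 compares products of $r$ rows with the aggregation closure. Their exact gap relative to the integer hull, for a fixed number of rows greater than one, is unknown.
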